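\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{coro}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{An entropy identity for the conditional Donsker delta functional of a Brownian signal and applications to insider control}
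\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insider knows from the start the value of a non-constant square integrable functional $Y$ of a Brownian motion. Let $\Lambda$ be the quadratic variation of $\log\mathrm{Var}(Y|\F_t)$ up to the time when $Y$ becomes public. We prove, with no further assumption, that
$$\D+\R=\tfrac14\E[\Lambda].$$
Here $\D$ is the relative entropy of $Y$ with respect to the Gaussian law of the same mean and variance, and $\R$ is the logarithmic utility that the insider loses by using an explicit linear substitute for her information drift. The identity also holds for vectors whose conditional covariance stays invertible until it vanishes.

If $\Lambda$ is only almost surely finite, we show that the conditional Donsker delta functional (the conditional density) of $Y$ exists until $Y$ becomes public, and we determine which local martingales remain semimartingales for the insider. For insider control problems with bounded payoff we obtain an explicit replacement for this functional, with error of order $\E[\Lambda]^{1/2}$. The results are sharp: every law with finite positive variance is realised with $\R=0$, and an arbitrarily slow divergence of the expected quadratic variation allows $Y$ to reveal the whole Brownian path.
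\end{abstract}

\section{Introduction}

This paper concerns \emph{optimal insider control} when the inside information is a general square integrable functional $Y$ of a Brownian motion. Draouil and \O ksendal \cite{DO1} showed that the problem of a controller who knows $Y$ splits into ordinary adapted problems, one for each value $y$. In these problems the payoff is weighted by the \emph{conditional Donsker delta functional}
$$M(t,y)=\E[\delta_Y(y)|\F_t],$$
that is, by the conditional density of $Y$. Before the method can be used one must know that $M$ exists, and one must know what it is. In \cite{DO1} both points are settled for $Y$ in the first chaos. For general $Y$ we give a criterion for existence and an explicit approximation of $M$, and we compute the error of this approximation exactly. Only the conditional mean and covariance of $Y$ are involved.

The setting is the following. Let $B$ be an $n$-dimensional Brownian motion on $[0,T_0]$, with augmented natural filtration $\mathbb F=\{\F_t\}$. Let $Y\in L^2(\F_{T_0};\mathbb R^d)$ have law $\mu$. The insider's filtration $\mathbb H$ is the right-continuous version of $\F_t\vee\sigma(Y)$. Put $m_t=\E[Y|\F_t]$ and $C_t=\mathrm{Cov}(Y|\F_t)$. By martingale representation,
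\begin{equation}\label{mC}
dm_t=\beta_t\,dB_t,\qquad dC_t=-\beta_t\beta_t^{\top}dt+\sum_{j=1}^n\eta^j_t\,dB^j_t .
\end{equation}
Let $\tau=\inf\{t:\det C_t=0\}\le T_0$. Our standing assumption is
\begin{equation}\tag{A}
C_0\text{ is invertible and }C_\tau=0\text{ a.s.}
\end{equation}
Thus $Y=m_\tau$ becomes public at time $\tau$. \emph{For $d=1$, assumption (A) holds for every non-constant $Y$.}

Write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm. For $t<\tau$ define
\begin{equation}\label{Lambda}
\Lambda_t=\sum_{j=1}^n\int_0^t\big|C_s^{-1/2}\eta^j_sC_s^{-1/2}\big|^2ds,\qquad \Lambda=\lim_{t\uparrow\tau}\Lambda_t .
\end{equation}
For $d=1$ this is the quadratic variation of $\log C$. Define also
\begin{equation}\label{ell}
\ell_t(y)=\beta_t^{\top}C_t^{-1}(y-m_t),\qquad
L_t(y)=\exp\Big(\int_0^t\ell_s(y)\cdot dB_s-\frac12\int_0^t|\ell_s(y)|^2ds\Big).
\end{equation}

The optimal insider portfolio for logarithmic utility is determined by the \emph{information drift} $\Phi$, which is the drift of $B$ in $\mathbb H$. In the notation of \cite{DO1,DO2} it is $\E[D_t\delta_Y(y)|\F_t]/\E[\delta_Y(y)|\F_t]$ at $y=Y$. In general it may not exist, and it can rarely be computed. An insider who uses $\ell_t(Y)$ in its place loses the expected utility
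\begin{equation}\label{regret}
\R=\frac12\E\int_0^\tau|\Phi_t-\ell_t(Y)|^2dt .
\end{equation}
We put $\R=\infty$ if $\Phi$ does not exist. Finally, let $\D$ be the relative entropy of $\mu$ with respect to $N(m_0,C_0)$. Our main result (Theorem \ref{main}) is that, under (A) alone,
\begin{equation}\label{identity}
\D+\R=\tfrac14\,\E[\Lambda]\qquad\text{in }[0,\infty].
\end{equation}
No Markov property, Malliavin differentiability or density is assumed, and the constant does not depend on $d$ or $n$.

The ingredients of the proof are classical. That the value of inside information is a mutual information goes back to \cite{BaC,PK,AIS,ADI}, and the link between drift and entropy to \cite{F}. One normally starts from the conditional densities and computes the value. We argue in the opposite direction. An explicit strategy gives a lower bound for the information carried by a noisy copy of $Y$, and this bound forces the densities to exist.

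Earlier existence results rest on explicit formulas \cite{LP,DO1}, on Malliavin calculus \cite{IPW}, or on freezing H\"older or log-H\"older coefficients \cite{FP,BC,Ro}. For a recent use of the Donsker delta method see \cite{YS}. The closest entropy estimate that we know is that of Eldan, Mikulincer and Zhai \cite[Section 2.2]{EMZ}, which builds on \cite{F,L}; see also \cite{Ma}. It compares $\int\beta\,dB$ with a Gaussian vector through a singularly weighted distance from $\beta$ to a deterministic integrand. Formula \eqref{identity} needs no reference integrand, is invariant under affine changes of $Y$, and identifies the deficit in the resulting inequality $\D\le\frac14\E[\Lambda]$. Theorem \ref{test} extends the semimartingale test for Gaussian signals \cite{JY,CJ} to all signals with (A) and $\Lambda<\infty$ a.s.

We work in a Brownian filtration, and jumps enter only through Remark \ref{jumps}. We do not claim that $\Lambda<\infty$ is necessary for the mere existence of $M$.

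The paper is arranged as follows.
\begin{itemize}
\item Section 2 introduces the conditional Donsker delta functional and its linear substitute.
\item Section 3 proves an entropy bound, which is sufficient for existence. Section 4 turns it into the identity \eqref{identity}.
\item Section 5 treats the case $\Lambda<\infty$ a.s., and shows that finiteness cannot be replaced by a growth condition.
\item Section 6 applies the results to insider control, to logarithmic utility and to signals with path-dependent volatility.
\item The Appendix proves the classical facts on information drifts in the form that we use.
\end{itemize}

\section{The Donsker delta functional}

Unless stated otherwise, stopping times refer to $\mathbb F$. For a stopping time $S$, let $Q_S$ be the regular conditional law of $Y$ given $\F_S$. Let $\gamma_S$ denote both the law $N(m_S,C_S)$ and its density.

\begin{definition}
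We say that the conditional Donsker delta functional of $Y$ exists on $[0,\tau)$ if, for every stopping time $S$, the measure $Q_S$ is a.s.\ absolutely continuous on $\{S<\tau\}$. Its density is denoted by $M(S,y)$.
\end{definition}

This density is the weight used in the control method of \cite{DO1}. We make no statement about continuity of $y\mapsto\delta_Y(y)$ in the Hida space. If $Q_S\ll dy$ a.s., then also $Q_S\ll\mu$ a.s., because $\mu=\E[Q_S]$.

We write $\Ent(\nu|\nu')$ for relative entropy. We use its chain rule, its joint lower semicontinuity under weak convergence, and Pinsker's inequality
$$d_{TV}(\nu,\nu'):=\sup_A|\nu(A)-\nu'(A)|\le\sqrt{\Ent(\nu|\nu')/2}.$$
If a density $\rho$ has mean $m$ and covariance $C$, then
\begin{equation}\label{negent}
\Ent(\rho\,|N(m,C))=\int\rho\log\rho\,dy+\tfrac12\log\det(2\pi eC).
\end{equation}

For large integers $k$, let $S_k$ be the first time at which the smallest eigenvalue of $C_t$ falls to $1/k$, or
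$$|m_t|+|C_t|+\int_0^t\Big(|\beta_s|^2+\sum_j|\eta^j_s|^2\Big)ds$$
reaches $k$. Then $0<S_k<\tau$ and $S_k\uparrow\tau$. We call a stopping time \emph{regular} if it is bounded by some $S_k$. Put
$$g_t=|C_t^{-1/2}\beta_t|,\qquad t<\tau.$$
If $S$ is regular, then $\int_0^Sg_t^2dt$, $\Lambda_S$ and $\log\det C_S$ are bounded.

\subsection{The information drift}

An \emph{information drift on $[0,S]$} is an $\mathbb H$-predictable process $\Phi$, with $\int_0^S|\Phi_t|^2dt<\infty$ a.s., such that $\hat B=B-\int_0^\cdot\Phi_tdt$, stopped at $S$, is an $\mathbb H$-local martingale. It is unique when it exists. We say that $\Phi$ exists on $[0,\tau)$ if it exists on every $[0,S_k]$; this is the meaning of existence in \eqref{regret}.

The next result is classical \cite{J,F,AIS,ADI}. A proof for stopping times is given in the Appendix.

\begin{proposition}\label{classical}
An information drift exists on $[0,S]$ if and only if $Q_S\ll\mu$ a.s. In that case $q_S=dQ_S/d\mu$ satisfies
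\begin{equation}\label{logq}
\log q_S(Y)=\int_0^S\Phi_t\cdot d\hat B_t+\frac12\int_0^S|\Phi_t|^2dt,
\end{equation}
and the mutual information $I_S:=\E[\Ent(Q_S|\mu)]$ equals $\frac12\E\int_0^S|\Phi_t|^2dt$. Otherwise $I_S=\infty$.
\end{proposition}

\subsection{The linear substitute}

The stochastic integral in \eqref{ell} is an affine function of $y$, so any random vector may be substituted for $y$. Suppose that $\Phi$ exists on $[0,S]$, where $S<\tau$. Writing $dB=d\hat B+\Phi\,dt$ in \eqref{ell} and using \eqref{logq}, we get
\begin{equation}\label{U}
\log\frac{q_S(Y)}{L_S(Y)}=U_S,\qquad
U_t:=\int_0^t(\Phi_s-\ell_s(Y))\cdot d\hat B_s+\frac12\int_0^t|\Phi_s-\ell_s(Y)|^2ds .
\end{equation}

We also need a noisy signal. Let $Z$ be a standard Gaussian vector independent of $B$, and put $Y^\eps=Y+\sqrt\eps Z$ for $\eps\ge0$. Its conditional mean is $m_t$ and its conditional covariance is $C^\eps_t=C_t+\eps I$. Define $\ell^\eps,L^\eps,g^\eps,\Lambda^\eps$ with $C^\eps$ in place of $C$.

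If $A\ge A'>0$, then $A^{-1/2}A'^{1/2}$ is a contraction. Hence, for every matrix $\eta$,
\begin{equation}\label{mono}
|A^{-1/2}\eta A^{-1/2}|\le|A'^{-1/2}\eta A'^{-1/2}| .
\end{equation}
In particular $d\Lambda^\eps_t\le d\Lambda_t$.

\begin{lemma}\label{linear}
Let $S\le S'$ be regular stopping times and let $\eps\ge0$. Then
\begin{align}
\E\Big[\log\frac{L^\eps_{S'}(Y^\eps)}{L^\eps_S(Y^\eps)}\Big|\F_S\Big]&=\frac12\E\Big[\int_S^{S'}(g^\eps_t)^2dt\Big|\F_S\Big],\label{gain}\\
\E\Big[\log\frac{\det C^\eps_S}{\det C^\eps_{S'}}\Big|\F_S\Big]&=\E\Big[\int_S^{S'}(g^\eps_t)^2dt+\frac12(\Lambda^\eps_{S'}-\Lambda^\eps_S)\Big|\F_S\Big].\label{det}
\end{align}
\end{lemma}

\dproof
We have $\int_S^{S'}\ell^\eps_t(y)\cdot dB_t=y\cdot V-V'$, where
$$V=\int_S^{S'}(C^\eps_t)^{-1}\beta_tdB_t,\qquad V'=\int_S^{S'}m_t^\top(C_t^\eps)^{-1}\beta_tdB_t .$$
Both are square integrable and have conditional mean zero. By independence of $Z$ and the It\^o isometry,
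$$\E[Y^\eps\cdot V|\F_S]=\E[(m_{S'}-m_S)\cdot V|\F_S]=\E\Big[\int_S^{S'}(g^\eps_t)^2dt\Big|\F_S\Big].$$
Since $Y^\eps$ has conditional covariance $C_t^\eps$, we also have
\begin{equation}\label{ellsq}
\E[|\ell^\eps_t(Y^\eps)|^2|\F_t]=(g^\eps_t)^2\quad\text{on }\{t<\tau\}.
\end{equation}
These two formulas give \eqref{gain}. By \eqref{mC} and the It\^o formula,
\begin{equation}\label{ito}
d\log\det C^\eps_t=\sum_j\tr\big((C^\eps_t)^{-1}\eta^j_t\big)dB^j_t-(g^\eps_t)^2dt-\tfrac12d\Lambda^\eps_t .
\end{equation}
The bracket of the martingale part is at most $d\cdot\Lambda_t$, which is bounded up to $S'$. This gives \eqref{det}.
\fproof

\section{A sufficient condition for existence}

\begin{theorem}[Entropy bound]\label{bound}
Assume (A). For every stopping time $S$,
\begin{equation}\label{eqbound}
\Ent(Q_S|\gamma_S)\le\tfrac14\E[\Lambda-\Lambda_S|\F_S]\qquad\text{a.s.\ on }\{S<\tau\}.
\end{equation}
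In particular, if $\E[\Lambda]<\infty$, then the conditional Donsker delta functional exists on $[0,\tau)$.
\end{theorem}

\dproof
On $\{S\le S_k\}$ neither side changes if $S$ is replaced by $S\wedge S_k$, and these events increase to $\{S<\tau\}$. So we may assume that $S$ is regular. Take $k$ with $S\le S_k$, and let $\eps>0$.

Let $\varphi_\eps$ be the density of $N(0,\eps I)$. The conditional density of $Y^\eps$ given $\F_{T_0}$ is $\varphi_\eps(\cdot-Y)$, and given $\F_S$ it is $\rho_S=Q_S*\varphi_\eps$. The variable $\log\rho_S(Y^\eps)$ is integrable, because
$$\int\log\varphi_\eps(y-y')\,Q_S(dy')\le\log\rho_S(y)\le\log\varphi_\eps(0).$$
For each fixed $y$, the process $L^\eps(y)$ stopped at $S_k$ is a martingale. Conditioning first on $\F_{T_0}$, we obtain
$$\E\Big[\frac{\rho_S(Y^\eps)}{\varphi_\eps(Y^\eps-Y)}\,\frac{L^\eps_{S_k}(Y^\eps)}{L^\eps_S(Y^\eps)}\Big|\F_S\Big]
=\int\rho_S(y)\,\E\Big[\frac{L^\eps_{S_k}(y)}{L^\eps_S(y)}\Big|\F_S\Big]dy=1 .$$
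By Jensen's inequality and \eqref{gain},
$$\int\rho_S\log\rho_S\,dy+\frac d2\log(2\pi e\eps)+\frac12\E\Big[\int_S^{S_k}(g^\eps_t)^2dt\Big|\F_S\Big]\le0 .$$
We rewrite the first term by \eqref{negent} and the last by \eqref{det}. Since $d\Lambda^\eps\le d\Lambda$, the result is
\begin{equation}\label{epsbound}
\Ent(\rho_S|N(m_S,C^\eps_S))\le\tfrac14\E[\Lambda-\Lambda_S|\F_S]+\tfrac12\E[\log\det(I+C_{S_k}/\eps)|\F_S].
\end{equation}
The last term is nonnegative, and its mean is at most $\E[\tr C_{S_k}]/(2\eps)=\E|Y-m_{S_k}|^2/(2\eps)$. By (A) this tends to zero as $k\to\infty$, so the term may be dropped.

Finally let $\eps\to0$ along a sequence. Then $\rho_S\,dy\to Q_S$ and $N(m_S,C^\eps_S)\to\gamma_S$ weakly, and \eqref{eqbound} follows by lower semicontinuity.
\fproof

\section{The exact identity}

We now identify the deficit in Theorem \ref{bound}. For a stopping time $S<\tau$ put
$$\D_S=\E[\Ent(Q_S|\gamma_S)],\qquad \R_S=\frac12\E\int_0^S|\Phi_t-\ell_t(Y)|^2dt,$$
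with $\R_S=\infty$ if $\Phi$ does not exist on $[0,S]$. Then $\D_0=\D$ and $\R_{S_k}\uparrow\R$.

\begin{theorem}[Entropy identity]\label{main}
Assume (A). Then $\D+\R=\frac14\E[\Lambda]$ in $[0,\infty]$. If this quantity is finite, then also
\begin{equation}\label{MG}
\sup_{S<\tau}\E\int_{\mathbb R^d}M(S,y)\log\frac{M(S,y)}{\gamma_0(y)L_S(y)}\,dy=\tfrac14\E[\Lambda],
\end{equation}
where the supremum is over stopping times.
\end{theorem}

\dproof
Let $S$ be regular. By the chain rule, $\E[\Ent(Q_S|\gamma_0)]=\D+I_S$. The variable $\log(\gamma_0/\gamma_S)(Y)$ is integrable, with mean $\frac12\E\log(\det C_S/\det C_0)$. Adding it and using \eqref{det} with $\eps=0$, we get
\begin{equation}\label{step1}
\D_S=\D+I_S-\frac12\E\int_0^Sg_t^2dt-\frac14\E[\Lambda_S].
\end{equation}
The two subtracted terms are finite. We claim that
\begin{equation}\label{step2}
\R_S=I_S-\frac12\E\int_0^Sg_t^2dt .
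\end{equation}
By \eqref{ellsq}, $\E\int_0^S|\ell_t(Y)|^2dt<\infty$. So if $I_S=\infty$, then $\R_S=\infty$ by Proposition \ref{classical}. If $I_S<\infty$, the stochastic integral in \eqref{U} is a square integrable martingale. Then $\R_S=\E[U_S]=I_S-\E[\log L_S(Y)]$, and \eqref{step2} follows from \eqref{gain}.

Combining \eqref{step1} and \eqref{step2} gives
\begin{equation}\label{balance}
\D+\R_S=\D_S+\tfrac14\E[\Lambda_S].
\end{equation}
By Theorem \ref{bound}, $0\le\D_S\le\frac14\E[\Lambda-\Lambda_S]$. Hence
\begin{equation}\label{squeeze}
\tfrac14\E[\Lambda_S]\le\D+\R_S\le\tfrac14\E[\Lambda].
\end{equation}
Taking $S=S_k$ and $k\to\infty$ proves the identity. If $\E[\Lambda]<\infty$, then by \eqref{U} the expectation in \eqref{MG} equals $\D+\E[U_S]=\D+\R_S$ for every $S<\tau$. This gives \eqref{MG}.
\fproof

If $\beta$ is deterministic, then $\Lambda=0$ and $M=\gamma_0L$. This is the Gaussian case of \cite{DO1}. In general $\gamma_0(y)L_t(y)$ is still the exponential of a quadratic polynomial in $y$, and \eqref{MG} measures its distance from $M$.

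\begin{example}\rm
Let $T_0=1$ and $Y=e^{aB_1}$, with $a\neq0$. Then $C_t=m_t^2(e^{a^2(1-t)}-1)$ and $\Lambda=4a^2$. Here $\Phi_t=(B_1-B_t)/(1-t)$, and direct computation gives
$$\D=\frac12\log\frac{e^{a^2}(e^{a^2}-1)}{a^2},\qquad
\R=\frac12\int_0^1\Big(\frac1s-\frac{a^2}{e^{a^2s}-1}\Big)ds=\frac12\log\frac{a^2}{1-e^{-a^2}} .$$
The sum is $a^2$, as the theorem requires.
\end{example}

The term $\R$ vanishes for the F\"ollmer process, which is a time change of Eldan's stochastic localization \cite{F,L,E,EM}. This yields a variational formula for the entropy.

\begin{coro}\label{var}
Let $n=d$. Let $\mu$ be a law on $\mathbb R^d$ with finite invertible covariance, and let $\gamma$ be the Gaussian law with the same mean and covariance. Then
$$\Ent(\mu|\gamma)=\tfrac14\min\{\E[\Lambda]:\ Y\text{ has law }\mu\text{ and satisfies (A)}\},$$
and the minimum is attained by a signal with $\R=0$.
\end{coro}

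\dproof
By Theorem \ref{main} it suffices to construct a signal with $\R=0$. Let $Y$ have law $\mu$, let $W$ be an independent Brownian motion, and put $\xi_s=sY+W_s$ for $s\ge0$. Write $w(s,x,y)=\exp(x\cdot y-s|y|^2/2)$.

Given $\xi$ up to time $s$, the law of $Y$ is proportional to $w(s,\xi_s,y)\mu(dy)$. Call its mean $a(s,\xi_s)$. For $s>0$ the function $a$ is smooth, and $\nabla_xa$ is the covariance of this law, which is invertible. The innovation
\begin{equation}\label{innov}
B'_s=\xi_s-\int_0^sa(r,\xi_r)dr=W_s+\int_0^s(Y-a(r,\xi_r))dr
\end{equation}
is a Brownian motion in the filtration of $\xi$.

It also generates this filtration, by an argument of Allinger and Mitter \cite{AM} which we recall. The function $h(s,x)=\int|y|^2w\,d\mu$ is convex in $x$. By Jensen's inequality, $\int w\,d\mu$ is bounded away from zero on bounded sets. Therefore, on bounded sets,
$$|a(s,x)-a(s,x')|\le c\,(h(s,x)+h(s,x'))|x-x'| .$$
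On $[0,s_0]$ the law of $\xi$ is absolutely continuous with respect to Wiener measure, under which $h(s,\xi_s)$ is a nonnegative martingale. So $h(s,\xi_s)$ has a.s.\ bounded paths there. By Gronwall's lemma, two copies of $\xi|_{[0,s_0]}$ that are conditionally independent given $B'|_{[0,s_0]}$ coincide. Thus $\xi$ is adapted to $B'$.

Now put $s(t)=t/(T_0-t)$ and $dB_t=\dot s(t)^{-1/2}dB'_{s(t)}$. Then $Y=\lim_{s\to\infty}\xi_s/s$ is a functional of the Brownian motion $B$, and (A) holds with $\tau=T_0$. By \eqref{innov}, $\Phi_t=\dot s(t)^{1/2}(Y-m_t)$. By the It\^o formula, $\beta_t=\dot s(t)^{1/2}C_t$. Hence $\Phi=\ell(Y)$.
\fproof

\begin{remark}\rm
If $C_0$ is invertible but $C_\tau$ need not vanish, then
$$\D+\R=\tfrac14\E[\Lambda]+\D_\tau,$$
where $\D_\tau=\E[\Ent(Q_\tau|\gamma_\tau)]$ and $\gamma_\tau$ is a degenerate Gaussian law. Indeed, replace $\varphi_\eps(\cdot-Y)$ by $Q_\tau*\varphi_\eps$ in the proof of Theorem \ref{bound}. Since $C_{S_k}\to C_\tau$ in $L^1$ and convolution decreases relative entropy, we get $\D_S\le\D_\tau+\frac14\E[\Lambda-\Lambda_S]$. Also $Q_{S_k}\to Q_\tau$ weakly a.s., so $\liminf\D_{S_k}\ge\D_\tau$ by lower semicontinuity and Fatou's lemma. Insert both bounds in \eqref{balance}, whose proof did not use $C_\tau=0$.
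\end{remark}

\section{The almost sure criterion}

\subsection{Existence without integrability}

To localize Theorem \ref{main}, we change the signal once $\Lambda_t$ has become large. For an integer $N\ge1$ put
$$\tau_N=\tau\wedge\inf\{t<\tau:\Lambda_t\ge N\},\qquad A_N=\{\tau_N=\tau\}.$$
The events $A_N$ increase to $\{\Lambda<\infty\}$. Objects belonging to a second signal $Y'$ carry a prime.

\begin{lemma}\label{surgery}
There is a signal $Y'$ satisfying (A) such that $Y'=Y$ on $A_N$, $(m',C')=(m,C)$ on $[0,\tau_N]$, $\tau'\ge\tau$, and $\Lambda'=\Lambda_{\tau_N}\le N$.
\end{lemma}

\dproof
Let $e=(e_1,\dots,e_d)^\top$ consist of polynomials that are orthonormal in $L^2[0,1]$. Put $Y'=Y$ on $A_N$. On the complement we have $\tau_N<T_0$, and we put
$$Y'=m_{\tau_N}+\frac{C_{\tau_N}^{1/2}}{\sqrt{T_0-\tau_N}}\int_{\tau_N}^{T_0}e(x_s)\,dB^1_s,\qquad x_s=\frac{s-\tau_N}{T_0-\tau_N}.$$
The signals $Y$ and $Y'$ have the same first two conditional moments given $\F_{\tau_N}$, and hence at all earlier times. Off $A_N$ and for $t\ge\tau_N$,
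$$C'_t=C_{\tau_N}^{1/2}\Big(\int_{x_t}^1ee^\top dx\Big)C_{\tau_N}^{1/2}.$$
This has finite variation, is invertible for $t<T_0$, and vanishes at $T_0$. All the claims follow.
\fproof

\begin{theorem}\label{as}
Assume (A).
\begin{enumerate}
\item For every stopping time $S$, the measure $\PP(Y\in\cdot\,,\Lambda<\infty|\F_S)$ is a.s.\ absolutely continuous on $\{S<\tau\}$.
\item If $\Lambda<\infty$ a.s., then the conditional Donsker delta functional and the information drift exist on $[0,\tau)$, and
\begin{equation}\label{L2}
\int_0^\tau|\Phi_t-\ell_t(Y)|^2dt<\infty\quad\text{a.s.}
\end{equation}
\end{enumerate}
\end{theorem}

\dproof
Take $Y'$ from Lemma \ref{surgery}. We have $\PP(Y\in\cdot\,,A_N|\F_S)\le Q'_S$, and $Q_S'$ is absolutely continuous on $\{S<\tau\}$ by Theorem \ref{bound}. Letting $N\to\infty$ proves part 1. Together with Proposition \ref{classical}, it gives the existence statements in part 2.

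On the event where \eqref{L2} fails, $U_t\to\infty$ as $t\uparrow\tau$, by the law of large numbers for continuous local martingales. So it suffices to show that $\sup_kU_{S_k}<\infty$ a.s.\ on each $A_N$.

Write $\PP(A_N|\F_{S_k}\vee\sigma(Y))=\pi_k(Y)$, where $\pi_k$ is $\F_{S_k}\otimes\mathcal B(\mathbb R^d)$-measurable. For every $\psi\ge0$ with the same measurability,
$$\E\int\psi(y)\pi_k(y)M(S_k,y)dy=\E[\psi(Y)\mathbf 1_{A_N}]\le\E[\psi(Y')]=\E\int\psi(y)M'(S_k,y)dy .$$
Hence $\pi_kM(S_k,\cdot)\le M'(S_k,\cdot)$ holds $\PP\otimes dy$-a.e. Since $Q_{S_k}\ll dy$, it holds a.s.\ at $y=Y$. On $A_N$ we have $Y=Y'$ and $L=L'$, so \eqref{U} gives
$$U_{S_k}\le U'_{S_k}+\log\frac{M'(0,Y)}{M(0,Y)}-\log\pi_k(Y)\qquad\text{on }A_N.$$
The process $U'$ has bounded paths, because $\R'\le N/4$ by Theorem \ref{main}. The martingale $\pi_k(Y)$ converges to a conditional probability of $A_N$, which is a.s.\ positive on $A_N$. This proves the claim.
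\fproof

\begin{remark}\label{jumps}\rm
Let $Y$ depend also on an independent Poisson random measure, as in \cite{DO1}. Suppose that, for almost every fixed realisation of this measure, the resulting Brownian functional satisfies (A), $\tau=T_0$ and $\Lambda<\infty$ a.s. Mixtures of absolutely continuous laws are absolutely continuous, so $M(t,y)$ then exists for $t<T_0$ in the joint filtration. For a first chaos signal with $\int_t^{T_0}\beta^2ds>0$ for all $t<T_0$, the hypothesis holds with $\Lambda=0$.
\end{remark}

\subsection{A necessary and sufficient semimartingale test}

Jacod's theorem \cite{J} gives no information at the time $\tau$, where the conditional density ceases to exist. Theorem \ref{as} allows us to include this time.

\begin{theorem}\label{test}
Assume (A) and $\Lambda<\infty$ a.s. An $\mathbb F$-local martingale $X=\int_0^\cdot h_t\cdot dB_t$ is an $\mathbb H$-semimartingale on $[0,T_0]$ if and only if
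\begin{equation}\label{eqtest}
\int_0^\tau|C_t^{-1/2}\beta_th_t|\,dt<\infty\quad\text{a.s.}
\end{equation}
In particular, $B$ is an $\mathbb H$-semimartingale on $[0,T_0]$ if and only if $\int_0^\tau g_tdt<\infty$ a.s.
\end{theorem}

\dproof
Since $Y$ is $\F_\tau$-measurable, $X_t-X_{t\wedge\tau}$ is an $\mathbb H$-local martingale. On $[0,\tau)$ we have $X=\int h\cdot d\hat B+\int h\cdot\Phi\,dt$. The first term has finite bracket at $\tau$, so it extends to an $\mathbb H$-local martingale on $[0,\tau]$. By uniqueness of the canonical decomposition, $X$ is an $\mathbb H$-semimartingale if and only if $\int_0^\tau|h\cdot\Phi|dt<\infty$ a.s. By \eqref{L2} and the Cauchy--Schwarz inequality, this is equivalent to
$$V:=\int_0^\tau|h_t\cdot\ell_t(Y)|\,dt<\infty\quad\text{a.s.}$$
Put $v_t=|C_t^{-1/2}\beta_th_t|$. On $\{t<\tau\}$, the variable $h_t\cdot\ell_t(Y)$ has conditional mean $0$ and conditional variance $v_t^2$ given $\F_t$. If \eqref{eqtest} holds, we stop when $\int_0^tv_sds$ reaches an integer and take expectations. This shows that $V<\infty$ a.s.

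For the converse we adapt the argument of Jeulin's lemma \cite{Je}. By Lemma \ref{surgery}, Theorem \ref{bound} for $Y'$ and Pinsker's inequality, for each $t$ we have a.s.\ on $\{t<\tau_N\}$
$$d_{TV}(Q_t,\gamma_t)\le r_t:=\PP(A_N^c|\F_t)+\Big(\tfrac18\big(\E[\Lambda_{\tau_N}|\F_t]-\Lambda_t\big)\Big)^{1/2}.$$
Brownian martingales are continuous, so $r_t\to0$ as $t\uparrow\tau$ on $A_N$.

Fix $c$ and let $G=\{V\le c\}\in\F_\tau$. A standard normal variable exceeds $1/2$ in modulus with probability at least $1/2$. Therefore
$$c\ge\E[\mathbf 1_GV]\ge\frac12\E\int_0^{\tau_N}v_t\Big(\frac12-r_t-\PP(G^c|\F_t)\Big)^+dt .$$
On $G\cap A_N$ the bracket tends to $1/2$ as $t\uparrow\tau$. Also $v$ is integrable on compact subintervals of $[0,\tau)$. Hence $\int_0^\tau v_tdt<\infty$ a.s.\ on $G\cap A_N$. If $V<\infty$ a.s., we let $c,N\to\infty$ and obtain \eqref{eqtest}.
\fproof

\subsection{Sharpness of the criterion}

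The finiteness of $\Lambda$ cannot be replaced by any bound on the rate of growth of $\E[\Lambda_t]$. We show this with a lacunary perturbation, in the spirit of Riesz products and of the singular transition probabilities in \cite{FK}. Here the perturbation is used to write the Brownian path into $Y$.

\begin{theorem}\label{sharp}
Let $n=d=T_0=1$, and let $h:[0,1)\to(0,\infty)$ be nondecreasing and unbounded. There is an adapted $\beta$ with $\frac12\le\beta^2\le\frac32$ such that $Y=\int_0^1\beta_tdB_t$ satisfies
$$\E[\Lambda_t]\le h(t)\ \text{ for all }t<1,\qquad \sigma(Y)=\F_1\ \text{ up to null sets}.$$
In particular, $B$ is not an $\mathbb H$-semimartingale on any interval of positive length.
\end{theorem}

\dproof
\emph{Step 1: Construction.} For an integer $b\ge2$ put $\alpha_i=b^{2i}\exp(-b^{2i}/4)$, $i\in\mathbb Z$. Fix $b$ so large that $\sum_{i\ne0}\alpha_i\le1/20$, and let $t_k=1-b^{-2k}$. Choose a nonincreasing sequence $0<\eps_k\le1/4$ with
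\begin{equation}\label{slow}
\sum_k\eps_k^2=\infty,\qquad 16b^4\sum_{j\le k}\eps_j^2\le h(t_k)\quad\text{for all }k\ge0.
\end{equation}
For instance, take $c>0$ small and $0=N_0<N_1<\cdots$ with increasing gaps and $h(t_{N_i})\ge16b^4(i+1)c$. Then put $\eps_k^2=c/(N_{i+1}-N_i)$ for $N_i\le k<N_{i+1}$.

Split the positive integers into consecutive finite blocks $K_1,K_2,\dots$ with
$$\Sigma_p:=\sum_{k\in K_p}\eps_k^2\ge p^2.$$
Let $(a_p,z_p)_{p\ge1}$ list every pair of rationals in $[0,1)\times\mathbb R$ infinitely often. With $\sgn0=1$, put $s_0=1$ and
$$s_k=s^{(p)}:=\sgn\big(B(a_p\wedge t_{\min K_p})-z_p\big)\qquad\text{for }k\in K_p .$$
Define $X=\int_0^\cdot\beta\,dB$ and $\beta>0$ recursively by
$$\delta_k=s_k\eps_k\cos(b^kX_{t_k}),\qquad \beta_t^2=1+\frac{\delta_k}{1-b^{-2}}\quad\text{on }[t_k,t_{k+1}).$$
Then $\frac12\le\beta^2\le\frac32$, so $\tau=1$. Given $\F_{t_k}$, the increment $X_{t_{k+1}}-X_{t_k}$ is centred Gaussian with variance $b^{-2k}(1-b^{-2}+\delta_k)$.

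\emph{Step 2: The bound on $\Lambda$.} On $[t_k,1)$ we have $|\beta^2-1|\le2\eps_k$. By \eqref{mC},
$$\E\int_{t_k}^1\eta_t^2dt=\E\Big[\mathrm{Var}\Big(\int_{t_k}^1\beta_t^2dt\Big|\F_{t_k}\Big)\Big]\le4\eps_k^2b^{-4k}.$$
On $[t_k,t_{k+1}]$ we have $C_t\ge\frac12b^{-2k-2}$. Hence $\E[\Lambda_{t_{k+1}}-\Lambda_{t_k}]\le16b^4\eps_k^2$, and \eqref{slow} gives $\E[\Lambda_t]\le h(t)$.

\emph{Step 3: One frequency.} Put
$$u_{k,j}=\exp\big(-\tfrac12b^{2(k-j)}\big)\cos(b^kX_{t_j}).$$
Then $u_{k,j}\to\cos(b^kY)$ as $j\to\infty$. Write $u_{k,j+1}-u_{k,j}=d_{k,j}+e_{k,j}$, where $e_{k,j}$ has conditional mean zero given $\F_{t_j}$ and $d_{k,j}$ is $\F_{t_j}$-measurable. The Gaussian characteristic function gives
$$d_{k,j}=u_{k,j}\Big(\exp\big(-\tfrac12b^{2(k-j)}\delta_j\big)-1\Big).$$
Since $|\delta_j|\le\eps_j\le1/4$ and $e^{-5/8}>1/2$, the mean value theorem yields
\begin{equation}\label{dkj}
|d_{k,j}|\le\eps_j\alpha_{k-j},\qquad -s_kd_{k,k}\ge\tfrac14\eps_k\cos^2(b^kX_{t_k}).
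\end{equation}
For $k\le j$, the Lipschitz property of the cosine gives $\|e_{k,j}\|_2\le2b^{k-j}$. For $k>j$, we have $\|e_{k,j}\|_2\le\|u_{k,j+1}\|_2\le\exp(-\frac12b^{2(k-j-1)})$. Thus $\|e_{k,j}\|_2\le\alpha'_{k-j}$ for a summable sequence $\alpha'$. Finally, for $k\ge1$,
\begin{equation}\label{cos}
\E[\cos^2(b^kX_{t_k})|\F_{t_{k-1}}]\ge\tfrac12-\tfrac12e^{-b^2}\ge\tfrac25 .
\end{equation}

\emph{Step 4: Decoding.} Let $F_p(y)=\sum_{k\in K_p}\eps_k\cos(b^ky)$. With $k$ running over $K_p$,
$$F_p(Y)=\sum_k\eps_ku_{k,0}+\sum_k\eps_kd_{k,k}+\sum_k\sum_{j\ne k}\eps_kd_{k,j}+\sum_j\sum_k\eps_ke_{k,j}.$$
We estimate the four sums in turn.
\begin{itemize}
\item The first is bounded uniformly in $p$.
\item By \eqref{dkj} and \eqref{cos}, $-s^{(p)}$ times the second is at least $\Sigma_p/10$ plus a sum of martingale differences with total variance at most $\Sigma_p$.
\item The third has modulus at most $\Sigma_p/20+\sum_i|i|\alpha_i$. Indeed, the terms with $j\in K_p$ are bounded by Young's inequality, and at most $|i|$ pairs have $j\notin K_p$ and $k-j=i$.
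\item By orthogonality in $j$ and Young's inequality, the fourth has second moment at most $\|\alpha'\|_1^2\Sigma_p$.
\end{itemize}
Hence $-s^{(p)}F_p(Y)\ge\Sigma_p/20+\chi_p$, where $\E[\chi_p^2]=O(\Sigma_p)$. Since $\sum_p1/\Sigma_p<\infty$, Chebyshev's inequality and the Borel--Cantelli lemma show that a.s.\ $s^{(p)}=-\sgn F_p(Y)$ for all large $p$.

Fix a rational pair $(a,z)$ and let $p\to\infty$ through the indices with $(a_p,z_p)=(a,z)$. We obtain
$$\sgn(B(a)-z)=-\lim\sgn F_p(Y)\quad\text{a.s.}$$
Thus the path $B$ is a.s.\ a function of $Y$. A continuous semimartingale whose whole path is known at time $0$ has finite variation, and this gives the last assertion.
\fproof

\section{Applications}

\subsection{The general insider control problem}

Let the horizon $T<\tau$ be a stopping time; when $\tau=T_0$ it may be any constant $T<T_0$. Following \cite{DO1}, an insider control is $u(t,Y)$, where $u(\cdot,y)$ is $\mathbb F$-adapted for each $y$. The state is $x(t,Y)$, where
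$$dx(t,y)=b(t,x(t,y),u(t,y),y)dt+\sigma(t,x(t,y),u(t,y),y)dB_t .$$
Let $\mathcal A$ be a family of controls for which the total payoff
$$F^u(y)=\int_0^Tf_0(t,x(t,y),u(t,y),y)dt+f_1(x(T,y),y)$$
is well defined, is $\F_T\otimes\mathcal B(\mathbb R^d)$-measurable, and takes values in $[0,K]$. The insider maximises $J(u)=\E[F^u(Y)]$. We compare this with the adapted problems
$$J_\ell(u,y)=\E[F^u(y)L_T(y)],$$
whose weight is explicit.

\begin{theorem}
Assume (A) and $\E[\Lambda]<\infty$. Then, for all $u\in\mathcal A$,
$$\Big|J(u)-\int J_\ell(u,y)\mu(dy)\Big|\le K\sqrt{\R/2}.$$
If $\hat u\in\mathcal A$ maximises $J_\ell(\cdot,y)$ for every $y$, then
$$J(\hat u)\ge\sup_{u\in\mathcal A}J(u)-K\sqrt{\E[\Lambda]/2}.$$
The bounds do not depend on the dynamics or on the horizon $T<\tau$.
\end{theorem}

\dproof
By Theorem \ref{bound}, $J(u)$ is the integral of $F^u$ against the probability measure $\nu=q_T\cdot(\PP\otimes\mu)$. The measure $L_T\cdot(\PP\otimes\mu)$ has mass at most one. Complete it to a probability measure $\nu'$ by adding a point, and put $F^u=0$ at that point. By \eqref{U},
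$$\Ent(\nu|\nu')=\E[U_T]=\R_T\le\R.$$
Pinsker's inequality gives the first bound. We apply it to $\hat u$ and to a competitor, and use $\R\le\frac14\E[\Lambda]$, to get the second.
\fproof

\subsection{Logarithmic utility}

Consider a market with $n$ risky assets and zero interest rate, in which the portfolio $\Pi$ produces the wealth
$$dX_t=X_t\,\Pi_t^\top(b_0(t)dt+\sigma_0(t)dB_t),\qquad X_0=1 .$$
The coefficients are $\mathbb H$-predictable, so they may depend on $Y$. Assume that $\sigma_0$ is invertible and that $\theta=\sigma_0^{-1}b_0$ satisfies $\int_0^{T_0}|\theta_t|^2dt<\infty$ a.s.

When $\Phi$ exists on $[0,\tau)$, this is a semimartingale equation in $\mathbb H$. With $v=\sigma_0^\top\Pi$,
\begin{equation}\label{wealth}
\log X_t=\int_0^tv_s\cdot d\hat B_s+\int_0^t\Big(v_s\cdot(\theta_s+\Phi_s)-\frac12|v_s|^2\Big)ds .
\end{equation}
The log-optimal portfolio is $\Pi^*=(\sigma_0^\top)^{-1}(\theta+\Phi)$, as in \cite{PK,DO1}. Its explicit substitute is
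$$\Pi^\ell_t=(\sigma_0(t)^\top)^{-1}\big(\theta_t+\beta_t^\top C_t^{-1}(Y-m_t)\big).$$
Let $X^*$ and $X^\ell$ be the corresponding wealth processes. Recall from \cite{AIS,ADI} that $I_T$ is the insider's additional utility when $\theta$ is $\mathbb F$-adapted and $\E\int|\theta|^2dt<\infty$.

\begin{theorem}
Assume (A).
\begin{enumerate}
\item If $\Lambda<\infty$ a.s., then $X^*_t/X^\ell_t$ converges a.s.\ to a finite positive limit as $t\uparrow\tau$.
\item If $\E[\Lambda]<\infty$, then, with $T$ running over stopping times,
$$\sup_{T<\tau}\E\big[\log(X^*_T/X^\ell_T)\big]=\tfrac14\E[\Lambda]-\D .$$
\item If $\E[\Lambda]<\infty$, then for every stopping time $T<\tau$,
$$I_T=\frac12\E\Big[\log\frac{\det C_0}{\det C_T}\Big]-\D+r_T,\qquad 0\le r_T\le\tfrac14\E[\Lambda-\Lambda_T],$$
where the two sides may both be $+\infty$.
\end{enumerate}
\end{theorem}

\dproof
By \eqref{wealth}, $\log(X^*/X^\ell)=U$. So part 1 follows from \eqref{L2}, and part 2 from Theorem \ref{main}.

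For part 3, apply \eqref{step2} and \eqref{squeeze} at $T\wedge S_k$ and let $k\to\infty$. By monotone convergence,
$$I_T=\R_T+\frac12\E\int_0^Tg_t^2dt,$$
and $r_T:=\D+\R_T-\frac14\E[\Lambda_T]$ satisfies the stated bounds. The martingale in \eqref{ito}, with $\eps=0$, is square integrable. Hence
$$\E\int_0^Tg_t^2dt=\E\Big[\log\frac{\det C_0}{\det C_T}\Big]-\frac12\E[\Lambda_T],$$
and the formula follows.
\fproof

\subsection{Signals with path-dependent volatility}

We end with a class of signals for which $\Lambda$ is easy to estimate, although in general no formula for $M$ is available. Let
$$Y=\int_0^{T_0}\kappa(t)\sigma_t\,dB_t .$$
Here $\kappa$ is a deterministic square integrable $d\times r$ matrix function, and we assume that $\Gamma_t=\int_t^{T_0}\kappa\kappa^\top ds$ is invertible for $t<T_0$. The $r\times n$ matrix $\sigma$ is predictable, and $a=\sigma\sigma^\top$ satisfies $c_1I\le a\le c_2I$ with $c_1>0$. Choose $0=t_0<t_1<\cdots$ with $\det\Gamma_{t_j}=2^{-j}\det\Gamma_0$, and put
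$$\omega_j=\sup_{s\ge t_j}\big\|a_s-\E[a_s|\F_{t_j}]\big\|_{L^2(\PP)} .$$

\begin{proposition}
Assumption (A) holds with $\tau=T_0$, and
$$\E[\Lambda]\le\frac{4d^2}{c_1^2}\sum_j\omega_j^2.$$
If the sum is finite, then $B$ is an $\mathbb H$-semimartingale on $[0,T_0]$ if and only if
$$\int_0^{T_0}|\Gamma_t^{-1/2}\kappa(t)|\,dt<\infty.$$
\end{proposition}

\dproof
We have $c_1\Gamma_t\le C_t\le c_2\Gamma_t$, which gives (A). Put $P=\Gamma_{t_j}^{-1/2}$. The eigenvalues of $P\Gamma_{t_{j+1}}P$ are at most $1$ and have product $1/2$, so each is at least $1/2$. Hence $C_t\ge\frac{c_1}2\Gamma_{t_j}$ on $[t_j,t_{j+1}]$. By \eqref{mC},
$$\sum_i\int_{t_j}^{T_0}P\eta^i_sP\,dB^i_s=\int_{t_j}^{T_0}P\kappa(s)\big(a_s-\E[a_s|\F_{t_j}]\big)\kappa(s)^\top P\,ds .$$
The $L^2$ norm of the right side is at most $\omega_j\int_{t_j}^{T_0}|P\kappa|^2ds=d\,\omega_j$. By \eqref{mono} and the It\^o isometry,
$$\E[\Lambda_{t_{j+1}}-\Lambda_{t_j}]\le4d^2\omega_j^2/c_1^2.$$
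We sum over $j$. The last assertion follows from Theorem \ref{test}, since $g_t$ lies between two constant multiples of $|\Gamma_t^{-1/2}\kappa(t)|$.
\fproof

For example, suppose that $\det\Gamma_t$ is bounded below by a multiple of a power of $T_0-t$. Suppose also that $\|a_s-a_t\|_{L^2}\le w(|s-t|)$, where $w$ is nondecreasing and $\int_0^1w(x)^2dx/x<\infty$. Then the sum is finite. This includes an insider who knows both the terminal value and the time average of $\int_0^\cdot\sigma\,dB$, for which $\kappa(t)=(1,\,1-t/T_0)^\top$. It also includes the fractional kernels $\kappa(t)=(T_0-t)^{H-1/2}$, $H>0$. In these models the additional utility $I_T$ tends to infinity as $T\uparrow T_0$, while the loss from using the explicit portfolio $\Pi^\ell$ stays bounded.

\section{Appendix}

We prove Proposition \ref{classical} by the usual Girsanov argument. We may work on Wiener space and, after a change on a null set, take $S$ to be a stopping time of the uncompleted filtration. Let $\bar\PP$ be the law of $(B,Y)$ on $\F_S\otimes\mathcal B(\mathbb R^d)$. Then $Q_S\ll\mu$ a.s.\ if and only if $\bar\PP\ll\PP\otimes\mu$, and $I_S=\Ent(\bar\PP|\PP\otimes\mu)$. In particular $I_S=\infty$ if absolute continuity fails.

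Suppose that $\bar\PP=q_S\cdot(\PP\otimes\mu)$. Under $\PP\otimes\mu$, the process $B$ is a Brownian motion with the representation property in the filtration $\F_t\otimes\mathcal B(\mathbb R^d)$. The density process therefore has the form
$$q_t(y)=1+\int_0^{t\wedge S}\vartheta_s(y)\cdot dB_s .$$
Under $\bar\PP$ it does not reach zero. Girsanov's theorem shows that $\Phi_t=\vartheta_t(Y)/q_t(Y)$ is an information drift on $[0,S]$, and the It\^o formula gives \eqref{logq}.

Put $\zeta_j=S\wedge\inf\{t:\int_0^t|\Phi_s|^2ds\ge j\}$. By Jensen's inequality,
$$\frac12\E\int_0^{\zeta_j}|\Phi_t|^2dt=\E[\log q_{\zeta_j}(Y)]\le I_S .$$
Hence $\frac12\E\int_0^S|\Phi_t|^2dt\le I_S$. If the left side is finite, we take expectations in \eqref{logq} and get equality.

Conversely, suppose that $\Phi$ exists on $[0,S]$, and define $\zeta_j$ as above. The density
$$\exp\Big(-\int_0^{\zeta_j}\Phi_t\cdot d\hat B_t-\frac12\int_0^{\zeta_j}|\Phi_t|^2dt\Big)$$
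defines a measure $\PP_j\sim\PP$. Under $\PP_j$ the signal $Y$ still has law $\mu$, and $B$ is an $\mathbb H$-Brownian motion up to $\zeta_j$. Continue $B$ after $\zeta_j$ with an independent Brownian motion. The result $B''$ is a Brownian motion independent of $Y$.

Let $G\in\F_S\otimes\mathcal B(\mathbb R^d)$ be a $\PP\otimes\mu$-null set in the uncompleted $\sigma$-algebra. On $\{\zeta_j=S\}$ the paths $B$ and $B''$ agree up to $S$, so $(B,Y)\in G$ if and only if $(B'',Y)\in G$. The latter event has probability zero. The events $\{\zeta_j=S\}$ increase to a set of full measure, so $\bar\PP(G)=0$.
\fproof

\end{document}
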